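\documentclass[11pt]{article}

\usepackage{fullpage}
\usepackage{amssymb}
\usepackage{latexsym}
\usepackage{amsmath}

\newtheorem{theorem}{\bf Theorem}[section]
\newtheorem{corollary}[theorem]{\bf Corollary}

\newcommand{\Cost}{{\rm Cost}}
\newcommand{\OPT}{{\rm OPT}}
\newcommand{\proof}{{\it Proof: }}
\newcommand{\qed}{\hfill$\Box$}
\newcommand{\row}[2]{\langle #1,#2\rangle}

\title{A Short Proof that $k$-Anonymization is Hard with Two Columns}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The $k$-anonymization problem asks for the fewest cells of a table whose
suppression makes every row occur at least $k$ times. Chakaravarthy, Pandit and
Sabharwal proved that, over an unbounded alphabet, the problem with $m=3$ columns
and $k=7$ is NP-hard, MAXSNP-hard, and NP-hard to approximate within
$\frac{6238}{6237}$. We give a simpler proof. Our table lists the vertex--edge
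incidences of a 3-regular graph together with some repeated rows, and each
direction of the reduction takes one paragraph. The proof works for every fixed
$m\geq 2$ and $k\geq 4$, again over an unbounded alphabet, and for $k=7$ it raises
the factor to $\frac{892}{891}$. A small variation handles $k=3$.
\end{abstract}

\section{Introduction}
\label{sec:intro}
Deleting the names from a table of personal records does not make it safe to
publish, since a few ordinary attributes often single out a person. The notion of
$k$-anonymity, due to Samarati and Sweeney~\cite{Sam-Swe,Swe02}, guards against
this by requiring each published row to occur at least $k$ times. One can meet the
requirement by overwriting cells with ``$*$''. Doing so with as few stars as
possible is the {\em $k$-anonymization} problem. Real tables tend to have many rows
and few columns, so the case of a fixed number $m$ of columns is of particular
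interest.

{\bf Example: }Figure~\ref{fig:example} shows a solution of cost $6$ for $k=3$. It
is optimal, because no input row occurs three times and so every row needs a star.
The symbol $a$ occurs exactly $k$ times, so it must be kept everywhere or nowhere.
The symbol $z$ occurs $k+1$ times, so it can spare one occurrence but not two. Our
reduction uses symbols like $a$ for vertices and symbols like $z$ for edges.

\begin{figure}[h]
\begin{center}
\begin{tabular}{c@{\hspace{2cm}}c}
\begin{tabular}{|c|c|}
\hline $a$ & $x$\\ \hline $a$ & $y$\\ \hline $a$ & $z$\\
\hline $b$ & $z$\\ \hline $c$ & $z$\\ \hline $d$ & $z$\\ \hline
\end{tabular}
&
\begin{tabular}{|c|c|}
\hline $a$ & $*$\\ \hline $a$ & $*$\\ \hline $a$ & $*$\\
\hline $*$ & $z$\\ \hline $*$ & $z$\\ \hline $*$ & $z$\\ \hline
\end{tabular}
\end{tabular}
\end{center}
\caption{A table (left) and an optimal $3$-anonymization (right)}
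\label{fig:example}
\end{figure}

\noindent
{\bf Known and New Results: }

The problem was shown to be NP-hard by Meyerson and Williams~\cite{MW}, and over a
ternary alphabet by Aggarwal et al.~\cite{ICDT}; in both reductions $m$ grows with
the input. The results for fixed $m$ use an unbounded alphabet. Bonizzoni, Della
Vedova and Dondi~\cite{BDD} proved APX-hardness for $m=8$ and $k=4$. Blocki and
Williams~\cite{BW} gave a short proof of MAXSNP-hardness for $m=27$ and $k=3$, as
well as a polynomial time algorithm for $k=2$.

The closest earlier works reach $m=3$, and both start from vertex cover on
3-regular graphs. Chakaravarthy, Pandit and Sabharwal~\cite{CPS} obtained, for
$k=7$, NP-hardness, MAXSNP-hardness and the inapproximability factor
$\frac{6238}{6237}$. Their table has eight kinds of rows: five in a twenty-row
vertex gadget, one for the edges and two for dummy rows. Beretta et
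al.~\cite{Beretta} obtained APX-hardness for $k=3$, using a vertex gadget of nine
rows in six groups, an edge gadget of seven rows and three further rows.

We reprove the three hardness results of~\cite{CPS} from the same source problem.
Our table has three kinds of rows: $\row{v}{e}$, $\row{v}{v}$ and $\row{e}{e}$,
where $v$ is a vertex and $e$ is an edge. There are no auxiliary symbols or dummy
rows, and we never classify the possible clusters. It is enough to count how often
each symbol occurs in each column. The argument applies to all fixed $m\geq 2$ and
$k\geq 4$, and for $k=7$ it gives the factor $\frac{892}{891}$
(Section~\ref{sec:hard}). We are not aware of an earlier hardness result for two
columns. Section~\ref{sec:three}, which is not needed for the results
of~\cite{CPS}, adds the case $k=3$ and thereby determines the complexity for every
fixed pair $(m,k)$. Our alphabet is also unbounded. This is unavoidable unless
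${\rm P}={\rm NP}$, as fixing both $m$ and the alphabet size makes the problem
polynomial~\cite{Beretta,CPS}.

The two counting devices of the example have precedents. Arulselvan et
al.~\cite[Theorem~2]{Quotas} encode a vertex of a 3-regular graph by an
all-or-nothing quota in their work on matchings with lower quotas. A set of $k+1$
rows that can spare only one represents an edge in the W[1]-hardness proof
of~\cite[Section~3]{Beretta}, and a similar device represents a clause in the star
partition reduction of~\cite[Section~5]{BW}; both of these lead to tables with
unboundedly many columns. Measuring the cost above an unavoidable base cost
follows~\cite{CPS}. Our contribution is to combine the two devices in a single
two-column table.

\section{Problem Definition}
\label{sec:def}
An instance consists of a table $T$ with $n$ rows and $m$ columns over an alphabet
$\Sigma$, where $*\notin\Sigma$, and an integer $k\leq n$. Rows may repeat. A
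{\em solution} $\sigma$ replaces some cells by $*$ so that each row of the
resulting table occurs in it at least $k$ times. The number of replaced cells is
$\Cost(\sigma)$, and $\OPT(T)$ is the least cost of a solution. A cell that is not
replaced is {\em kept}. Directly from the definition, every solution obeys the
following rule.
\begin{center}
{\bf Counting rule: }in each column, each symbol is kept either at least $k$ times
or not at all.
\end{center}

Hardness for two columns carries over to every fixed $m>2$: append $m-2$ constant
columns. A solution for the narrow table extends at the same cost by keeping the
new columns. A solution for the wide table restricts, at no greater cost, to a
solution for the narrow one. Hence optima and approximation ratios are preserved,
and we take $m=2$ in all the reductions.

\section{Hardness Results with Two Columns}
\label{sec:hard}
Let $\tau(G)$ be the minimum size of a vertex cover of a graph $G$, that is, of a
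set of vertices meeting every edge. We use three known facts about finding a
minimum vertex cover in a simple 3-regular graph, the same ones as in~\cite{CPS}.
The problem is NP-hard~\cite{GJ}, it is MAXSNP-hard~\cite{Alimonti}, and it is
NP-hard to approximate within a factor of $\frac{100}{99}$~\cite{Chlebik}.

\subsection{NP-Hardness}

\begin{theorem}
\label{thm:np}
Over an unbounded alphabet, $k$-anonymization is NP-hard for every fixed $m\geq 2$
and $k\geq 4$; in particular, for $m=3$ and $k=7$.
\end{theorem}
\proof
Let $G=(V,E)$ be a 3-regular graph on $r$ vertices. It has $3r/2$ edges, so
$\tau(G)\geq r/2$. Graphs of bounded size can be solved by brute force, so we
assume $r\geq 2k$. The table $T$, over the alphabet $V\cup E$, consists of:
\begin{enumerate}
\item one row $\row{v}{e}$ for each edge $e$ and each endpoint $v$ of $e$;
\item $k-3$ copies of $\row{v}{v}$ for each vertex $v$, called the {\em block} of $v$;
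\item $k-1$ copies of $\row{e}{e}$ for each edge $e$, called the {\em block} of $e$.
\end{enumerate}
The symbols occur with the following frequencies.
\begin{center}
\begin{tabular}{|l|c|c|}
\hline
 & first column & second column\\
\hline
a vertex $v$ & $k$ & $k-3$\\
an edge $e$ & $k-1$ & $k+1$\\
\hline
\end{tabular}
\end{center}
No row occurs $k$ times in $T$, so every row loses at least one cell in every
solution. Call a row {\em blank} if it loses both. A solution with $b$ blank rows
then costs exactly $n+b$.

\medskip
{\sc Claim 1: }A vertex cover $C$ yields a solution with $(k-3)|C|$ blank rows.\\
\proof
For each $v\notin C$, turn the $k$ rows that begin with $v$ into $\row{v}{*}$. For
each $v\in C$, make the block of $v$ blank; this gives $(k-3)|C|\geq r/2\geq k$
blank rows. Every remaining row ends with some edge $e$; turn it into $\row{*}{e}$.
For each $e$, this last step applies to the $k-1$ rows of its block and to
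$\row{v}{e}$ for an endpoint $v\in C$, hence to at least $k$ rows.
\qed

\medskip
{\sc Claim 2: }A solution with $b$ blank rows yields, in polynomial time, a vertex
cover $C$ with $(k-3)|C|\leq b$.\\
\proof
Call a block {\em erased} if all its rows are blank. Put into $C$ each vertex whose
block is erased, and one endpoint of each edge whose block is erased. The blocks
are disjoint and have at least $k-3$ rows each, so $(k-3)|C|\leq b$. Now let $e=uv$
be an edge such that neither the block of $u$ nor that of $v$ is erased. Then $v$
is kept somewhere. By the counting rule it is not kept in the second column, so it
is kept in the first, and there in all its $k$ cells. Thus the row $\row{v}{e}$
keeps $v$ and must lose $e$. Likewise $\row{u}{e}$ loses $e$. This leaves at most
$k-1$ occurrences of $e$ in each column, so $e$ is kept nowhere. Its block is
therefore erased, and $C$ covers $e$.
\qed

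\medskip
The two claims give
\begin{equation}
\label{eqn:opt}
\OPT(T)=n+(k-3)\,\tau(G).
\end{equation}
Since $T$ is built in polynomial time, the theorem follows.
\qed

\subsection{Hardness of Approximation}
Recall that an $L$-reduction~\cite{Papa} is a polynomial time reduction that
increases the optimum by at most a constant factor, and under which solutions can
be mapped back in polynomial time with at most a constant factor increase in the
additive error.

\begin{theorem}
\label{thm:snp}
Over an unbounded alphabet, $k$-anonymization is MAXSNP-hard for every fixed
$m\geq 2$ and $k\geq 4$.
\end{theorem}
\proof
Write $\tau=\tau(G)$. The table has
$n=kr+(k-1)\frac{3r}{2}=(5k-3)\frac{r}{2}\leq(5k-3)\tau$ rows. Let $C$ be the cover
that Claim~2 extracts from a solution $\sigma$. By~(\ref{eqn:opt}),
\begin{equation}
\label{eqn:L}
\OPT(T)\leq 6(k-1)\tau
\qquad\mbox{and}\qquad
|C|-\tau\leq\frac{\Cost(\sigma)-\OPT(T)}{k-3}.
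\end{equation}
These are the two conditions for an $L$-reduction.
\qed

\begin{corollary}
\label{cor:factor}
Over an unbounded alphabet, and for every fixed $m\geq 2$ and $k\geq 4$, it is
NP-hard to approximate $k$-anonymization within a factor of
$1+\frac{k-3}{594(k-1)}$. For $k=7$ this is $\frac{892}{891}$, which exceeds
$\frac{6238}{6237}$.
\end{corollary}
\proof
If $\sigma$ is within this factor of the optimum, then~(\ref{eqn:L}) gives
$|C|-\tau\leq\frac{\OPT(T)}{594(k-1)}\leq\frac{\tau}{99}$.
\qed

\section{Special case: $k=3$}
\label{sec:three}
When $k=3$ the vertex blocks above are empty, and placing a vertex in the cover
costs nothing. We restore the cost by splitting each vertex into two symbols.

\begin{theorem}
\label{thm:three}
Over an unbounded alphabet, and for every fixed $m\geq 2$, $3$-anonymization is
NP-hard, MAXSNP-hard, and NP-hard to approximate within a factor of
$\frac{2080}{2079}$.
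\end{theorem}
\proof
Let $G=(V,E)$ be 3-regular with $r\geq 12$ vertices, and let $\tau=\tau(G)$. Take a
new symbol $0$, and a new symbol $v'$ for each vertex $v$. Each edge $e$ owns two
copies of $\row{e}{e}$. Each vertex $v$, with incident edges $e_1,e_2,e_3$, owns
the seven rows
\[
\row{v}{v},\ \row{v}{e_1},\ \row{v}{v'},\qquad
\row{v'}{v'},\ \row{v'}{e_2},\ \row{v'}{e_3},\qquad
\row{0}{v'}.
\]
The resulting table $T$ has $10r$ rows, none of which occurs three times. So every
row loses a cell, and a solution with $b$ blank rows costs $10r+b$.

Let $C$ be a minimum vertex cover. Then $|C|\geq r/2\geq 3$. Also
$|V\setminus C|\geq r/4\geq 3$, since $V\setminus C$ is a maximal independent set
in a 3-regular graph. For $v\notin C$, suppress the second cell in all seven rows
of $v$; this gives three copies of $\row{v}{*}$, three of $\row{v'}{*}$ and one of
$\row{0}{*}$. For $v\in C$, make $\row{v}{v}$ blank and suppress the first cell in
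the other six rows; these become three copies of $\row{*}{v'}$ and one of each
$\row{*}{e_i}$. Finally, turn every $\row{e}{e}$ into $\row{*}{e}$. Each
$\row{*}{e}$ now occurs at least three times because $C$ is a cover, while
$\row{0}{*}$ occurs $|V\setminus C|$ times and $\row{*}{*}$ occurs $|C|$ times. We
have a solution with $\tau$ blank rows.

Conversely, take any solution, and suppose that no row of a vertex $v$ is blank, so
that each of them keeps exactly one cell. We apply the counting rule repeatedly.
As $v$ occurs only once in the second column, $\row{v}{v}$ keeps its first cell.
Hence so do all three rows beginning with $v$. In particular $\row{v}{v'}$ loses
$v'$, which leaves only two occurrences of $v'$ in the second column, so neither is
kept. Then $\row{v'}{v'}$ keeps its first cell, and so do all three rows beginning
with $v'$. Thus $e_1,e_2,e_3$ are all suppressed in the rows of $v$. If this
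happens at both endpoints of an edge $e$, then at most two occurrences of $e$
remain in each column, and the rows of $e$ are blank. So for every edge, a blank
row is owned by the edge or by one of its endpoints. For each blank row, select the
vertex that owns it, or an endpoint of the edge that owns it. This is a vertex
cover of size at most $b$.

It follows that $\OPT(T)=10r+\tau\leq 21\tau$, and that any solution $\sigma$
yields a cover of size at most $\tau+\Cost(\sigma)-\OPT(T)$. This proves
NP-hardness and gives an $L$-reduction. An approximation factor of
$1+\frac{1}{2079}$ would give the factor $1+\frac{21}{2079}=\frac{100}{99}$ for
vertex cover.
\qed

\begin{corollary}
For fixed $m$ and $k$ and an unbounded alphabet, $k$-anonymization is NP-hard if
$m\geq 2$ and $k\geq 3$, and is solvable in polynomial time otherwise.
\end{corollary}
\proof
Hardness is given by Theorems~\ref{thm:np} and~\ref{thm:three}. The case $k=1$ is
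trivial, and Blocki and Williams~\cite[Theorem~1]{BW} solve $k=2$ in polynomial
time. For $m=1$, all symbols occurring fewer than $k$ times must be suppressed; say
they fill $s$ cells. If $s=0$ or $s\geq k$, we are done. Otherwise at least $k-s$
more stars are needed. If the other symbols can supply that many while retaining
$k$ occurrences each, take exactly $k-s$ from them. If not, one of them must vanish
entirely, and suppressing a least frequent one is optimal.
\qed

\section{Open Problems}
The factors proved here are still very close to $1$, and we do not know the best
ratio achievable in polynomial time even for two columns. Our reduction pays for
one star in every row before the graph plays any role, so a large gap would seem to
need a different construction. It would also be interesting to know how the best
achievable ratio depends on $m$ when $k$ is part of the input.

\begin{thebibliography}{10}

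\bibitem{ICDT}
G.~Aggarwal, T.~Feder, K.~Kenthapadi, R.~Motwani, R.~Panigrahy, D.~Thomas, and
A.~Zhu.
\newblock Anonymizing tables.
\newblock In {\em ICDT}, 2005.

\bibitem{Alimonti}
P.~Alimonti and V.~Kann.
\newblock Hardness of approximating problems on cubic graphs.
\newblock In {\em 3rd Italian Conference on Algorithms and Complexity}, 1997.

\bibitem{Quotas}
A.~Arulselvan, \'A.~Cseh, M.~Gro{\ss}, D.~F. Manlove, and J.~Matuschke.
\newblock Matchings with lower quotas: Algorithms and complexity.
\newblock arXiv:1412.0325. Preliminary version in {\em ISAAC}, 2015.

\bibitem{Beretta}
S.~Beretta, P.~Bonizzoni, G.~Della Vedova, R.~Dondi, and Y.~Pirola.
\newblock Parameterized complexity of $k$-anonymity: Hardness and tractability.
\newblock arXiv:0910.3148. A version by the last four authors appears in
{\em Combinatorial Algorithms}, Springer, 2011.

\bibitem{BW}
J.~Blocki and R.~Williams.
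\newblock Resolving the complexity of some data privacy problems.
\newblock arXiv:1004.3811. Extended abstract in {\em ICALP}, 2010.

\bibitem{BDD}
P.~Bonizzoni, G.~Della Vedova, and R.~Dondi.
\newblock The $k$-anonymity problem is hard.
\newblock arXiv:0707.0421.

\bibitem{CPS}
V.~T. Chakaravarthy, V.~Pandit, and Y.~Sabharwal.
\newblock On the complexity of the $k$-anonymization problem.
\newblock arXiv:1004.4729, 2010.

\bibitem{Chlebik}
M.~Chleb\'{\i}k and J.~Chleb\'{\i}kov{\'a}.
\newblock Complexity of approximating bounded variants of optimization problems.
\newblock {\em Theoretical Computer Science}, 354(3):320--338, 2006.

\bibitem{GJ}
M.~Garey and D.~Johnson.
\newblock {\em Computers and Intractability: A Guide to the Theory of
NP-Completeness}.
\newblock Freeman, 1979.

\bibitem{MW}
A.~Meyerson and R.~Williams.
\newblock On the complexity of optimal $k$-anonymity.
\newblock In {\em PODS}, 2004.

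\bibitem{Papa}
C.~Papadimitriou.
\newblock {\em Computational Complexity}.
\newblock Addison-Wesley, 1994.

\bibitem{Sam-Swe}
P.~Samarati and L.~Sweeney.
\newblock Generalizing data to provide anonymity when disclosing information
(abstract).
\newblock In {\em PODS}, 1998.

\bibitem{Swe02}
L.~Sweeney.
\newblock $k$-anonymity: A model for protecting privacy.
\newblock {\em International Journal of Uncertainty, Fuzziness and Knowledge-Based
Systems}, 10(5):557--570, 2002.

\end{thebibliography}

\end{document}
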